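\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Sequential Resource Access: $(\epsilon,\delta)$-Optimality by a Single Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the approximation theorem of Chen, Giovanidis, Wang and Shan on accessing independent resources sequentially before a deadline. We round upward and charge each rounding error to the resource that causes it, so that $(\epsilon,\delta)$-optimality follows from an exchange identity and one invariant. For $N$ resources with delays at least $1$ and costs in $[c_{min},1]$, deadline $T$, and $\epsilon,\delta\le 1$, the algorithm takes $O(N\min\{1/(\epsilon c_{min}),T/\delta\})$ arithmetic operations after sorting. The same invariant proves the guarantee for the original algorithm once its scanning order is reversed. Two examples show that this reversal is necessary, and that the term $1/\delta$ in its published complexity lacks a factor $T$.
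\end{abstract}

\section{Introduction}

A user has a task to complete within time $T$, and $N$ resources on which to try it, one after another. Trying resource $i$ costs $c_i$, takes time $d_i$, and succeeds with probability $p_i$, independently of the others. She stops at the first success and loses one unit if there is none. Her expected total of costs and loss is her \textit{pseudo-cost}, which she wants to minimize.

Chen, Giovanidis, Wang and Shan~\cite{chen} proposed this model for cache access and packet forwarding. Their main result~\cite[Theorem~5]{chen} states that a dynamic program with rounding and pruning finds an $(\epsilon,\delta)$-optimal strategy: its pseudo-cost is at most $1+\epsilon$ times the optimum, and its delay is at most $(1+\delta)T$.

The usual proof of such a result has four parts. One shows that the program solves the rounded problem exactly, adds up the rounding errors along a strategy, bounds the number of resources in the strategy, and bounds the optimum from below to turn the additive error into a relative one.

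Our contribution is to replace these four parts by one invariant. The point is that a rounding occurs only when a resource is added, and that the same step pays $c_i$ and $d_i$. A rounding error of at most $\epsilon c_i$, or $\delta d_i$, is therefore absorbed at once, and there is nothing to add up. The resulting proof (Theorem~\ref{thm:main}) holds for all $\epsilon,\delta\ge 0$, so it gives the guarantees of all three dynamic programs of~\cite{chen} together. It also removes the factor $T^2$ from the cost-dependent term of their running time.

Two printed claims of~\cite{chen} cannot be proved as they stand. Its algorithm scans the resources in the wrong direction, and the term $1/\delta$ in its complexity should be $T/\delta$. We give a counterexample to each. We then prove the guarantee for that very algorithm, with its own rounding and the direction corrected (Theorem~\ref{thm:original}).

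Section~\ref{sec:model} sets up the model. Section~\ref{sec:heter} contains the algorithm and its proof. Section~\ref{sec:original} treats the algorithm of~\cite{chen} and is not needed for Theorem~\ref{thm:main}. Earlier work is discussed in Section~\ref{sec:related}, and an open question in Section~\ref{sec:conclusion}.

\section{Model and Problem Formulation}
\label{sec:model}

\subsection{Assumptions}

Resources succeed independently, and each is accessed at most once. Time is scaled as in~\cite{chen} so that every $d_i\ge 1$, and we take $T\ge 1$, since otherwise no resource fits. Costs satisfy $0\le c_i\le 1$, which is weaker than the standing assumption $c_i\le p_i$ of~\cite{chen}. We put $q_i\triangleq 1-p_i$ and $c_{min}\triangleq\min_i c_i$. Any fraction with denominator $0$ is read as $\infty$. The resources are numbered so that
\[
p_1/c_1\le p_2/c_2\le\cdots\le p_N/c_N .
\]
Running times count arithmetic operations, including roundings. As in~\cite{chen}, they exclude this initial sorting.

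\subsection{Sequential Resource Access Problem Formulation}

A \textit{strategy} is a sequence of distinct resources. We write $\emptyset$ for the empty strategy, and $i\pi$ for the strategy that tries $i$ and, on failure, continues with $\pi$. Conditioning on the first access, the delay $d$ and the pseudo-cost $V$ are given by
\begin{equation}
\begin{aligned}
d(\emptyset)&=0, & d(i\pi)&=d_i+d(\pi),\\
V(\emptyset)&=1, & V(i\pi)&=c_i+q_iV(\pi).
\end{aligned}
\label{eq:rec}
\end{equation}

\begin{definition}[$(\epsilon,\delta)$-optimality~\cite{chen}]
A strategy $\pi$ is feasible when $d(\pi)\le T$. Let $\pi^*$ minimize $V$ over the feasible strategies. Then $\pi$ is $(\epsilon,\delta)$-optimal when
\[
d(\pi)\le(1+\delta)T\quad\text{and}\quad V(\pi)\le(1+\epsilon)V(\pi^*).
\]
\end{definition}

\subsection{Structural Property of Optimal Feasible Strategy}

We need only the classical ratio rule. Call a strategy \textit{sorted} if its indices decrease.

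\begin{lemma}[Ratio rule]
\label{lem:order}
We may take $\pi^*$ to be sorted.
\end{lemma}

\begin{proof}
For $i>j$, \eqref{eq:rec} gives
\[
V(ij\pi)-V(ji\pi)=p_jc_i-p_ic_j\le 0 .
\]
A common prefix multiplies this difference by a product of $q$'s. Hence sorting by adjacent swaps does not increase $V$, and it does not change $d$.
\end{proof}

\section{The Heterogeneous Case}
\label{sec:heter}

We treat arbitrary delays directly. The homogeneous case, where all delays are equal, follows in Section~\ref{sec:special}.

\subsection{Approximation Algorithm Based on Upward Rounding}

Fix $\epsilon,\delta\ge0$, and set
\[
\lambda\triangleq\lceil 1/\delta\rceil,\qquad \mu\triangleq\lceil 1/(\epsilon c_{min})\rceil .
\]
Write $\lceil x\rceil_k\triangleq\lceil kx\rceil/k$, with $\lceil x\rceil_\infty\triangleq x$.

\textbf{Step 1: labels}. Each strategy gets two labels, obtained by rounding \eqref{eq:rec} upward:
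\[
\begin{aligned}
t(\emptyset)&=0, & t(i\pi)&=\lceil d_i+t(\pi)\rceil_\lambda,\\
v(\emptyset)&=1, & v(i\pi)&=\lceil c_i+q_iv(\pi)\rceil_\mu .
\end{aligned}
\]
Since we only round up, the labels never underestimate:
\begin{equation}
d(\pi)\le t(\pi),\qquad V(\pi)\le v(\pi).
\label{eq:safe}
\end{equation}
Since $1/\lambda\le\delta d_i$ and $1/\mu\le\epsilon c_i$, each resource pays for its own rounding:
\begin{equation}
\begin{aligned}
t(i\pi)&\le(1+\delta)d_i+t(\pi),\\
v(i\pi)&\le(1+\epsilon)c_i+q_iv(\pi).
\end{aligned}
\label{eq:charge}
\end{equation}

\textbf{Step 2: extension and pruning}. We say that $\pi$ \textit{dominates} $\pi'$ if $t(\pi)\le t(\pi')$ and $v(\pi)\le v(\pi')$. Algorithm~\ref{alg:main} builds strategies from back to front and discards the dominated ones.

\begin{algorithm}
\caption{Extension and pruning with labels $(t,v)$}
\label{alg:main}
\begin{algorithmic}[1]
\State $\Gamma\leftarrow\{\emptyset\}$
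\For{$l=1$ \textbf{to} $N$}
  \State $\Gamma\leftarrow\Gamma\cup\{l\pi:\ \pi\in\Gamma,\ t(l\pi)\le(1+\delta)T\}$
  \State While a member of $\Gamma$ is dominated by another, delete it
\EndFor
\State \Return a member $\widehat\pi$ of $\Gamma$ with least $v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[$(\epsilon,\delta)$-optimality]
\label{thm:main}
For all $\epsilon,\delta\ge0$, the output of Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-optimal. After each round, $\Gamma$ has at most
\[
L\triangleq 1+\min\{\mu,\ (1+\delta)\lambda T\}
\]
members, and the running time is $O(NL)$. For $\epsilon,\delta\le1$ we have $L=O(\min\{1/(\epsilon c_{min}),\,T/\delta\})$.
\end{theorem}

\begin{proof}
Say that $\pi$ \textit{covers} $\sigma$ if
\[
t(\pi)\le(1+\delta)d(\sigma)\quad\text{and}\quad v(\pi)\le(1+\epsilon)V(\sigma).
\]
If $\pi$ covers $\sigma$ and neither contains $l$, then $l\pi$ covers $l\sigma$, because \eqref{eq:charge} gives
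\begin{align*}
t(l\pi)&\le(1+\delta)\bigl(d_l+d(\sigma)\bigr)=(1+\delta)d(l\sigma),\\
v(l\pi)&\le(1+\epsilon)\bigl(c_l+q_lV(\sigma)\bigr)=(1+\epsilon)V(l\sigma).
\end{align*}
The invariant is the following.
\begin{quote}
\textit{After round $l$, every feasible sorted strategy on $\{1,\dots,l\}$ is covered by a member of $\Gamma$.}
\end{quote}
For $l=0$, $\emptyset$ covers itself. The strategies that are new in round $l$ have the form $l\sigma$, where $\sigma$ is already covered by some $\pi\in\Gamma$. Then $l\pi$ covers $l\sigma$, and it is inserted because $d(l\sigma)\le T$. Deletions do no harm, since whatever dominates a cover is a cover.

By Lemma~\ref{lem:order}, the final $\Gamma$ thus contains a cover $\pi$ of $\pi^*$. By \eqref{eq:safe}, $d(\widehat\pi)\le t(\widehat\pi)\le(1+\delta)T$ and
\[
V(\widehat\pi)\le v(\widehat\pi)\le v(\pi)\le(1+\epsilon)V(\pi^*).
\]

It remains to count. After pruning, no two members share a value of $t$ or of $v$. The empty strategy alone has $t=0$, so it survives and dominates every strategy with $v>1$. When $\mu$ is finite, the values of $v$ are therefore distinct multiples of $1/\mu$ in $[0,1]$. When $\lambda$ is finite, those of $t$ are distinct multiples of $1/\lambda$ in $[0,(1+\delta)T]$. Hence $|\Gamma|\le L$. Store $l\pi$ as its labels, $l$, and a pointer to $\pi$, and keep $\Gamma$ in order of $t$. The extensions are then also in order of $t$, so a round takes one merge and one scan, in time $O(L)$.
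\end{proof}

The proof refers neither to the number of resources in a strategy nor to the size of $V(\pi^*)$. This is why $\mu$ does not depend on $T$ or $N$.

Space is measured in~\cite{chen} by the length of the list, which here is $O(L)$. In both algorithms, recovering the output also requires keeping the pruned ancestors of the members. There are at most $(1+\delta)T$ per member, and at most $NL$ in all.

\subsection{Special Cases}
\label{sec:special}

\begin{itemize}
\item For $\delta=0<\epsilon\le1$ and $c_{min}>0$, the output respects the deadline exactly, and the time is $O(N/(\epsilon c_{min}))$.
\item For $\epsilon=0<\delta\le1$, the output is $(0,\delta)$-optimal, and the time is $O(NT/\delta)$. This implies the $(0,2\delta)$ guarantee obtained by a separate algorithm in~\cite[Theorem~4]{chen}.
\item For $\epsilon=\delta=0$ the output is optimal, but $L=\infty$. If the delays are integers, as in the homogeneous case $d_i=1$, then $t$ takes at most $T+1$ values and the time is $O(NT)$.
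\end{itemize}

\section{The Original Algorithm}
\label{sec:original}

Let $\epsilon,\delta,c_{min}>0$. Algorithm~3 of~\cite{chen} rounds downward. It uses the same $\lambda$ and, according to the accompanying text, the cost scale $\mu'\triangleq T/(\epsilon c_{min})$. Its labels are $\widehat d(\pi)\triangleq\sum_{i\in\pi}\widehat d_i$, where $\widehat d_i\triangleq\lfloor\lambda d_i\rfloor/\lambda$, and
\[
\widehat V(\emptyset)=1,\qquad
\widehat V(i\pi)=\bigl\lfloor\mu'\bigl(c_i+q_i\widehat V(\pi)\bigr)\bigr\rfloor/\mu' .
\]
It inserts the extensions with $\widehat d\le T$, prunes dominated pairs $(\widehat d,\widehat V)$, and returns a member with least $\widehat V$.

\subsection{Two Corrections}

The printed algorithm scans by decreasing $p_i/c_i$ and reverses its output at the end. Its recursion, however, places each new resource first, so every set is evaluated in its worst order. The scan must go by increasing $p_i/c_i$, with no final reversal.

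\begin{example}[Scanning order]
Take $T=2$, $\epsilon=1/2$, and two resources $a,b$ of delay $1$, with $(p_a,c_a)=(0.9,0.01)$ and $(p_b,c_b)=(1,0.5)$. Then $\mu'=400$ and rounding has no effect. Scanning $a$ first creates the pair $(1,0.11)$. It dominates both pairs created by $b$, namely $(1,0.5)$ and $(2,0.5)$. The output has pseudo-cost $0.11$, whereas $(1+\epsilon)V(ab)=1.5\cdot0.06=0.09$.
\end{example}

The printed bound on the list is $O(\min\{T^2/(\epsilon c_{min}),1/\delta\})$. Its second term should be $T/\delta$, which counts the points of the delay grid. No bound in terms of $\delta$ alone holds.

\begin{example}[List size]
Let $T$ be an integer and $\epsilon<1$. Take $N\ge2T$ identical resources with $d=1$, $p=1/(2T)$ and $c=p/2$. A strategy of $k\le T$ resources has pseudo-cost $(1+q^k)/2\ge3/4$. Its label $\widehat V_k$ is smaller by at most $k/\mu'\le\epsilon c<1/4$. Thus $\widehat V_k>1/2$, and so $\widehat V_{k+1}\le p/2+q\widehat V_k<\widehat V_k$. From round $T$ on, the list holds all $T+1$ pairs $(k,\widehat V_k)$. The time is $\Omega(NT)$ for every $\delta$.
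\end{example}

\subsection{Optimality under Downward Rounding}

\begin{theorem}[Theorem 5 of~\cite{chen}, order corrected]
\label{thm:original}
Let $\epsilon,\delta,c_{min}>0$. When it scans by increasing $p_i/c_i$ and omits the final reversal, Algorithm~3 of~\cite{chen} outputs an $(\epsilon,\delta)$-optimal strategy. Its list has at most $L'\triangleq1+\min\{\mu',\lambda T\}$ members after each round, and its running time is $O(NL')$.
\end{theorem}

\begin{proof}
This is Algorithm~\ref{alg:main} run with the labels
\[
t\triangleq(1+\delta)\widehat d,\qquad v\triangleq\widehat V+\epsilon c_{min},
\]
since every test has the same outcome. These labels satisfy \eqref{eq:charge} because the roundings are downward, and $\emptyset$ covers itself because $c_{min}\le1$. So the invariant holds, and we only need \eqref{eq:safe} for the output $\widehat\pi$.

As $\lambda$ is an integer, $\widehat d_i\ge1$. Hence $d_i\le\widehat d_i+\delta\le(1+\delta)\widehat d_i$, which gives $d(\widehat\pi)\le t(\widehat\pi)$. Hence also $\widehat\pi$ has at most $T$ resources. Each rounding loses at most $1/\mu'$ and every $q_i\le1$, so $V(\widehat\pi)\le\widehat V(\widehat\pi)+T/\mu'=v(\widehat\pi)$. The counting is as in Theorem~\ref{thm:main}, applied to $(\widehat d,\widehat V)$.
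\end{proof}

The second paragraph of this proof is the bookkeeping that upward rounding avoids. Table~\ref{tab:comparison} collects the bounds.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Algorithm} & \textbf{Guarantee} & \textbf{List size}\\
\midrule
\cite[Algo.~3]{chen}, corrected & $(\epsilon,\delta)$ & $O(\min\{\frac{T}{\epsilon c_{min}},\frac T\delta\})$\\[3pt]
Algo.~\ref{alg:main} & $(\epsilon,\delta)$ & $O(\min\{\frac{1}{\epsilon c_{min}},\frac T\delta\})$\\[3pt]
Algo.~\ref{alg:main}, $\delta=0$ & $(\epsilon,0)$ & $O(\frac{1}{\epsilon c_{min}})$\\[3pt]
Algo.~\ref{alg:main}, $\epsilon=0$ & $(0,\delta)$ & $O(\frac T\delta)$\\[3pt]
Algo.~\ref{alg:main}, integer delays & $(0,0)$ & $O(T)$\\
\bottomrule
\end{tabular}
\caption{Bounds for $\epsilon,\delta\le1$. The time after sorting is $O(N)$ times the list size.}
\label{tab:comparison}
\end{table}

\section{Related Work}
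\label{sec:related}

The model, the notion of $(\epsilon,\delta)$-optimality, and the plan of pruning a list of rounded pairs are due to Chen et al.~\cite{chen}. They defer their proofs to an anonymous technical report, which we have not seen. Our comparison is therefore with the outline in their paper, where the cost grid is scaled by the number of resources in an optimal strategy.

The closest other work is that of Kapur and Hong~\cite{kapur} on college applications. With admission probability $p_i$, utility $1-c_i/p_i$ and fee $d_i$, their objective is $1-V$ on sorted strategies. They approximate it within a factor $1-\epsilon$ in time $O(N^3/\epsilon)$, rounding down on a grid that becomes finer as $N$ grows. Run with tolerance $\epsilon c_{min}$, their scheme already gives $(\epsilon,0)$-optimality. Compared with it, what we add is the single-invariant proof and a running time linear in $N$ after sorting. Much earlier, Einav and Fehling~\cite{einav} gave a pseudo-polynomial algorithm for a related model in which methods may be repeated.

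From a methodological point of view, our ingredients are classical. Lemma~\ref{lem:order} and its exchange proof belong to the theory of sequential testing and search~\cite{mitten,simon}, and the rule is also stated in~\cite[Lemma~2]{chen}. Lists of undominated pairs go back to Nemhauser and Ullmann~\cite{nemhauser}, and their use with rounding to the knapsack schemes of~\cite{ibarra,lawler}. Showing by induction that every state has a surviving representative is the trimming method, systematized by Woeginger~\cite{woeginger}. There the permitted error grows at each round, whereas in our invariant it stays fixed. For plain sums, it is folklore that rounding each term by a fraction $\epsilon$ of the smallest term changes the total by at most that fraction, and the delay grid of~\cite{chen} is of this kind. Our observation is that the same charge pays for rounding the whole expression $c_i+q_iv$, although its second term cannot be rounded in advance.

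\section{Conclusion and Perspective}
\label{sec:conclusion}

We derived the $(\epsilon,\delta)$-optimality theorem for independent resources from the ratio rule and one invariant, with a coarser cost grid than in~\cite{chen}. As there, the bounds are polynomial in the numerical values of $T$ or $1/c_{min}$, not in their encoding lengths. We leave open whether a different algorithm can reach $(0,\delta)$-optimality in time $O(N/\delta)$ after sorting.

\end{document}
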